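# Limits of Information Extraction with a Reused Pointer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum observable can be read with many fresh pointers, or with one pointer that touches the system many times. We ask how long it pays to reuse the pointer, as judged by observational entropy. We consider Gaussian pointers and a nondegenerate observable of a finite-dimensional system. First we assume that the commutator of the observable with the free evolution has small norm $\epsilon$, and that the state commutes with the observable and has distinct positive eigenvalues. We prove two-sided bounds on the information that each scheme misses, for every number of contacts. Infinitely many fresh pointers miss an amount of order $\epsilon^2\ln(1/\epsilon)$. One pointer read at the best time misses less, of order $\epsilon^2\sqrt{\ln(1/\epsilon)}$. The same pointer read late misses far more, of order $\epsilon$. Then we allow any unitary evolution and find the long-time entropy of the reused pointer. Finally, we average over time and over the eigenbasis of any state that is not maximally mixed. Fresh pointers then win strictly if and only if the commutator is nonzero.

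## I. Introduction

Observational entropy measures how uncertain an observer remains about a quantum system after a given measurement. It has been related to state recovery [1], to general quantum priors [2], and to maximum entropy principles [3]. Šafránek and Thingna [4] extended it to generalized measurements and used it to rank indirect measurement schemes.

Their main example compares two protocols of Thingna and Talkner [5]. In *repeated measurements*, the system meets $N$ fresh pointers and each is read. In *repeated contacts*, it meets one pointer $N$ times and only the final position is read. If the free evolution commutes with the observable, contacts are faster. Otherwise, the qubit simulations of Ref. [4], feasible up to 5 measurements and 22 contacts, show no fixed ordering. They also show that the reused pointer can lose information.

In this work we ask *how long it pays to reuse the pointer, and how much it eventually forgets.*

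The closest analytical result that we know is due to Gambetta *et al.* [6]. For a qubit that relaxes incoherently with small probability $p$ per measurement time, they found an optimal integration time and an error of order $p\ln(1/p)$. Our bound for fresh pointers is a coherent counterpart of this law. A reused pointer obeys different laws, because its transition amplitudes keep interfering.

Fresh pointers generate a quantum trajectory, whose purification is well understood [7–9]. A reused pointer performs a quantum walk, for which weak limits [10,11], pointwise asymptotics [12,13], and the Shannon entropy [14] have been studied. These works do not compare the information that the two schemes carry about the initial state. That comparison also needs estimates that stay uniform as the commutator vanishes.

### A. Contributions and assumptions

Throughout, the system has dimension $2\le d<\infty$, the observable is nondegenerate, and the same unitary acts between contacts. Pointers start in a pure Gaussian state, have no dynamics of their own, and are read with perfect resolution.

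Section II reviews the schemes and states our main result, which covers nearly commuting evolution. It rests on an exact identity that forces a reused pointer to confuse initial states whenever transitions occur. Section III treats arbitrary evolution at long times. Section IV concludes, and the appendices contain the proofs.

## II. Observational entropy of von Neumann schemes: Bounds on missed information

### A. Repeated measurements and repeated contacts: Review

We absorb the coupling constant into the observable $M=\sum_m\mu_m|m\rangle\langle m|$, where $\mu_1<\dots<\mu_d$. Its smallest gap is $\delta$. The pointer wave function and its Fourier transform are
$$
\varphi(x)=(2\pi\Omega^2)^{-1/4}e^{-x^2/4\Omega^2},\qquad \tilde\varphi(p)=(2\Omega^2/\pi)^{1/4}e^{-\Omega^2p^2}.
$$
Let $U$ be the free evolution, $k_x=\varphi(x-M)$, and $W(p)=Ue^{-ipM}$. The Kraus operators of the two schemes are
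$$
K^{\rm rm}_N(x_1,\dots,x_N)=Uk_{x_N}\cdots Uk_{x_1},\qquad
K^{\rm rc}_N(x)=\int\frac{dp}{\sqrt{2\pi}}\,e^{ipx}\tilde\varphi(p)W(p)^N .
$$
We write $\|\cdot\|$ for the Euclidean or Hilbert–Schmidt norm, and $\|\cdot\|_2$ for the $L^2$ norm over outcomes. Observational entropy is the integral over outcomes
$$
S=\int s_\rho(K),\qquad s_\rho(K)=-\mathrm{tr}[K\rho K^\dagger]\,\ln\frac{\mathrm{tr}[K\rho K^\dagger]}{\|K\|^2}.
$$
It is at least the von Neumann entropy [4], and we call $S-S_{\rm vN}$ the missed information.

When $[U,M]=0$, the mean of the $N$ fresh outcomes is a sufficient statistic with noise $\Omega/\sqrt N$. The reused pointer gives $x/N$ with noise $\Omega/N$ [5]. Hence $S^{\rm rc}_N=S^{\rm rm}_{N^2}$, which is the quadratic speed-up anticipated in Ref. [4].

### B. Main results: Nearly commuting evolution

We first introduce an operational companion of the missed information.

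**Definition 1** (Readout error). Let $w_m=\|K|m\rangle\|^2$ be the outcome density for the initial state $|m\rangle$. We set
$$
\mathcal E=\int\Big(\sum_m w_m-\max_m w_m\Big).
$$
Thus $\mathcal E/d$ is the least probability of misidentifying a uniformly chosen eigenstate of $M$.

**Theorem 1.** Fix $M$, $\Omega$, and $\rho=\sum_m r_m|m\rangle\langle m|$ with distinct $r_m>0$. There are constants $\epsilon_0,c,C>0$ such that, for every unitary $U$ with $0<\epsilon\equiv\|[U,M]\|\le\epsilon_0$ and every $N\ge1$,
$$
c\big(e^{-CN^2}+\min\{N\epsilon^2,\epsilon\}\big)\le S^{\rm rc}_N-S_{\rm vN}\le C\big(e^{-cN^2}+\min\{N\epsilon^2,\epsilon\}\big),\tag{1}
$$
$$
c\big(e^{-CN}+\epsilon^2\ln\tfrac1\epsilon\big)\le S^{\rm rm}_N-S_{\rm vN}\le C\big(e^{-cN}+\epsilon^2\ln\tfrac1\epsilon\big).\tag{2}
$$
The readout errors $\mathcal E^{\rm rc}_N$ and $\mathcal E^{\rm rm}_N$ obey the same respective bounds.

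Here and in Appendix A, the symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $M$, $\Omega$ and $\rho$.

**Corollary 1.** In the setting of Theorem 1, let $\epsilon$ be sufficiently small and put $\Lambda=\ln(1/\epsilon)$. Then
$$
\inf_N S^{\rm rc}_N-S_{\rm vN}\asymp\epsilon^2\sqrt\Lambda,\qquad
\inf_N S^{\rm rm}_N-S_{\rm vN}\asymp\epsilon^2\Lambda,
$$
while $S^{\rm rc}_N-S_{\rm vN}\asymp\epsilon$ for all $N\ge1/\epsilon$. Moreover, there are constants $c',C'>0$ such that:

1. $S^{\rm rc}_N<\inf_{N'}S^{\rm rm}_{N'}$ whenever $C'\sqrt\Lambda\le N\le c'\Lambda$.
2. $S^{\rm rc}_N>S^{\rm rm}_N$ whenever $N\ge C'\Lambda$.

This follows by comparing terms. The exponentials in Eq. (1) exceed $\epsilon$ when $N$ is below a small multiple of $\sqrt\Lambda$, and are less than $\epsilon^2$ above a large multiple. Those in Eq. (2) are less than $\epsilon^2$ above a large multiple of $\Lambda$.

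### C. Takeaways from the nearly commuting case

*One pointer read at the right time outperforms any number of fresh pointers. Its advantage ends after a number of contacts that is only logarithmic in $1/\epsilon$.*

The following picture explains the scales, although it is not a proof. Transitions occur with probability of order $\epsilon^2$ per step. The reused pointer suppresses its noise in $\sqrt\Lambda$ steps instead of $\Lambda$, so it is exposed to fewer transitions. However, it has no record of when they happened, and later transitions keep spoiling it. The damage saturates because only a fraction of order $\epsilon$ of the pointer momenta is resonant.

The main difficulty is the lower bound in Eq. (1). The observer resolves every interference fringe, and the fringes might reveal the initial state even after a transition. Lemma 3 in Appendix A shows that, near every pointer position, upward and downward transitions balance exactly. Analyticity of the Gaussian pointer then prevents the fringes from fully separating them.

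## III. Application to arbitrary evolution: The long-time limit

### A. What the reused pointer retains

We now let $U$ be any unitary. The eigenvalues and eigenprojectors of an analytic family of normal matrices can be chosen analytic along the real line [15]. Therefore
$$
W(p)=\sum_{j=1}^J e^{-i\omega_j(p)}P_j(p),
$$
with analytic $\omega_j$ and $P_j$, where the functions $e^{-i\omega_j}$ are distinct. Differentiating $WP_j=e^{-i\omega_j}P_j$ and using $W'=-iWM$ gives
$$
P_jMP_j=\omega_j'P_j.\tag{3}
$$
We call band $j$ *flat* if its velocity $\omega_j'$ is constant, and *dispersive* otherwise.

**Definition 2** (Local Kraus operators). For a velocity $v$ and $N\in\mathbb Z$, let
$$
A^N_v(y)=\sum_{\substack{j\text{ dispersive}\\ p:\ \omega_j'(p)=v}}\frac{\tilde\varphi(p)}{\sqrt{i\omega_j''(p)}}\,e^{i(py-N\omega_j(p))}P_j(p),
$$
$$
B^N_v(y)=\sum_{j:\ \omega'_j\equiv v}e^{-iN\omega_j(0)}\int\frac{dp}{\sqrt{2\pi}}\,e^{ipy}\tilde\varphi(p)P_j(p).
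$$
The square root has positive real part. We show below that the first series converges absolutely for almost every $v$.

We write $\langle f\rangle=\lim_{R\to\infty}\frac1{2R}\int_{-R}^Rf(y)\,dy$. A sequence is *almost periodic* if it is a uniform limit of finite sums $\sum_k c_ke^{iN\theta_k}$.

**Theorem 2.** Let $s$ be a continuous real function on matrices with $s(zK)=|z|^2s(K)$ for $z\in\mathbb C$, for example $s=s_\rho$ for any state $\rho$. For every fixed $U$, as $N\to\infty$,
$$
\int s(K^{\rm rc}_N(x))\,dx=F(N)+o(1),
$$
$$
F(N)=\int\big\langle s(A_v^N)\big\rangle\,dv+\sum_{v\text{ flat}}\int s(B_v^N(y))\,dy.\tag{4}
$$
The sequence $F$ is almost periodic. If $d=2$ and $0<|U_{11}|<1$, it is constant.

Equation (4) keeps the interference between momenta of equal velocity, which the weak limits of Refs. [10,11] average away. The last statement covers the non-commuting qubit simulated in Ref. [4], so its repeated contacts entropy converges at fixed time step.

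### B. Comparison of the schemes for an unknown eigenbasis

To compare the schemes without favoring a basis, let $\bar S$ be the average of $S$ over the states $V\rho V^\dagger$, with $V$ Haar distributed. Let $S_*$ be its value for a complete projective measurement. As is known from the theory of subentropy [16], all rank-one measurements share this value and no measurement does better.

**Theorem 3.** Let $\rho\ne\mathbb 1/d$ and let $U$ be any unitary. Then $\bar S^{\rm rm}_N\to S_*$. If $[U,M]=0$, then also $\bar S^{\rm rc}_N\to S_*$. If $[U,M]\neq0$, then
$$
\lim_{n\to\infty}\frac1n\sum_{N=1}^n\bar S^{\rm rc}_N>S_* .\tag{5}
$$
For $d=2$ and $0<|U_{11}|<1$, the time average can be replaced by $\lim_N\bar S_N^{\rm rc}$.

The statement about fresh pointers is an instance of purification [7,8]. The new part is Eq. (5): every failure of commutation costs the reused pointer a positive amount of information on average.

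### C. Limitations of the presented results

Theorem 1 does not identify the constants, and it does not cover states with zero or repeated eigenvalues. Theorem 3 concerns the average over eigenbases and does not order the schemes state by state. For $d\ge3$, we have not shown that the gap in Eq. (5) persists at every large $N$.

## IV. Discussion, Conclusion, and Future Directions

We have determined, up to constants, when a pointer should be reused in a nearly nondemolition readout. Reuse improves the best achievable accuracy as well as the speed, but only if the pointer is read in time. For arbitrary non-commuting evolution, fresh pointers prevail on average at long times.

It would be interesting to find the sharp constants in Corollary 1, and the best schedule when several pointers can each be reused. Degenerate observables are another direction, since there even fresh pointers can fail to purify the system.

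## Appendix A: Proof of Theorem 1

### 1. Reduction to the readout error

**Lemma 1.** For the state in Theorem 1 and either scheme, $S-S_{\rm vN}\asymp\mathcal E$.

*Proof.* Put $h(t)=-t\ln t$, $w=\sum_mw_m$ and $\pi_m=w_m/w$. Since $\int w_m=1$,
$$
S-S_{\rm vN}=\int w\Big[h\Big(\sum_m\pi_mr_m\Big)-\sum_m\pi_mh(r_m)\Big].
$$
We have $-h''\asymp1$ on $[\min_m r_m,1]$. The bracket is therefore comparable to the variance
$$
\sum_{m<n}\pi_m\pi_n(r_m-r_n)^2\asymp1-\sum_m\pi_m^2\asymp1-\max_m\pi_m.\qquad\square
$$

It remains to bound $\mathcal E$. We use two of its properties:
$$
\mathcal E\ge\int\min(w_m,w_n)\quad(m\ne n),\qquad
\big|\sqrt{\mathcal E(K)}-\sqrt{\mathcal E(K')}\big|\le\|K-K'\|_2.\tag{A1}
$$
The second holds because $\sqrt{\mathcal E}$ is the $L^2$ distance to the set of matrix functions with at most one nonzero column at each outcome.

Since $\epsilon^2=\sum_{n,m}|U_{nm}|^2(\mu_n-\mu_m)^2$, the off-diagonal entries of $U$ are $O(\epsilon)$ and $|U_{mm}|=1-O(\epsilon^2)$. We fix $a\ne b$ with $|U_{ba}|\gtrsim\epsilon$. We also put $u_m=U_{mm}/|U_{mm}|$ and $U_0=\mathrm{diag}(u_m)$, so that $\|U-U_0\|\lesssim\epsilon$.

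A superscript $0$ refers to the evolution $U_0$. The corresponding errors are those of distinguishing shifted Gaussians, so
$$
e^{-CN^2}\lesssim\mathcal E_N^{{\rm rc},0}\lesssim e^{-cN^2},\qquad e^{-CN}\lesssim\mathcal E_N^{{\rm rm},0}\lesssim e^{-cN}.\tag{A2}
$$

### 2. Transition probabilities under repeated contacts

Let $\tau_N=\min\{N\epsilon^2,\epsilon\}$, and let $X^{\rm off}$ denote the off-diagonal part of a matrix $X$.

**Lemma 2.** For small $\epsilon$ and all $N\ge1$,
$$
\int e^{2|p|}\tilde\varphi^2\,\|(W^N)^{\rm off}\|^2dp\ \lesssim\ \tau_N\ \lesssim\ \int\tilde\varphi^2\,\|(W^N)^{\rm off}\|^2dp .
$$

*Proof.* Let $D(p)=U_0e^{-ipM}$, with diagonal entries $D_m$. For $m\ne n$, the resonances $R_{mn}=\{p:D_m=D_n\}$ form a progression with step $2\pi/|\mu_m-\mu_n|$, and $|D_m-D_n|\asymp\mathrm{dist}(p,R_{mn})$. From $[W^N,D]=[W^N,D-W]$ and $\|W^N-D^N\|\lesssim N\epsilon$ we get
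$$
|(W^N)_{mn}|\lesssim\min\Big\{1,\ N\epsilon,\ \frac{\epsilon}{\mathrm{dist}(p,R_{mn})}\Big\}.\tag{A3}
$$
The square of the right side has integral $O(\tau_N)$ over every unit interval. This proves the upper bound.

For the lower bound, fix a constant $\xi_0>0$ with $3d^2\xi_0<2\pi/(\mu_d-\mu_1)$. Put $\xi=\max\{A_0\epsilon,\xi_0/N\}$, where the constant $A_0$ is chosen below and $\epsilon\le\xi_0/A_0$. Take $p_0\in R_{ab}$ with $|p_0|\lesssim1$.

The interval $[p_0,p_0+3d^2\xi]$ contains at most $\binom d2$ resonances. It therefore contains an interval $I$ of length $\xi$ at distance at least $\xi$ from all resonances. On $I$ we have $\tilde\varphi\gtrsim1$ and $|D_a-D_b|\lesssim\xi$.

On $I$, the entries of $D$ are separated by $\gtrsim A_0\epsilon$. For large $A_0$, the spectrum of $W$ is thus simple there. By Eq. (3),
$$
\bar M\equiv\lim_{T\to\infty}\frac1T\sum_{t<T}W^{-t}MW^t=\sum_j\omega_j'P_j .
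$$
Set $X=M-\bar M$. Equation (A3) gives $\|X\|\le\sup_t\|[W^t,M]\|\lesssim1/A_0$. We fix $A_0$ so large that $\|X\|\le\delta/4$. The ordered eigenvalues of $\bar M$ are then within $\delta/4$ of those of $M$. Hence $|\omega_j'-\omega_k'|\asymp1$ on $I$ for $j\neq k$.

On the other hand, $[W,X]=[U,M]e^{-ipM}$. Taking the $(b,a)$ entry,
$$
\epsilon\lesssim\big(|D_b-D_a|+2\|W-D\|\big)\|X\|\lesssim\xi\|X\| .
$$

Each phase $N(\omega_j-\omega_k)$, $j\ne k$, is monotone on $I$, with derivative of size $\asymp N$. The subset of $I$ where $|e^{-iN\omega_j}-e^{-iN\omega_k}|<\eta$ thus has measure $\lesssim\eta(1+N\xi)/N\lesssim\eta\xi$. For a small constant $\eta$, at least half of $I$ avoids all these subsets. There,
$$
\|[W^N,M]\|^2=\sum_{j\ne k}|e^{-iN\omega_j}-e^{-iN\omega_k}|^2\|P_jMP_k\|^2\ge\eta^2\|X\|^2\gtrsim\frac{\epsilon^2}{\xi^2}.
$$
Since $\|[W^N,M]\|\asymp\|(W^N)^{\rm off}\|$, integration gives the lower bound $\epsilon^2/\xi\asymp\tau_N$. $\square$

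### 3. Repeated contacts: Upper bound

Let $f(x)$ equal $0$ for $|x|\le N\delta/4$, equal $1$ for $|x|\ge N\delta/2$, and be linear in between. Put $\psi_t=K^{\rm rc}_t|m\rangle$ and $z_t=\|f(x-t\mu_m)\psi_t\|_2$.

One step translates the $n$th component by $\mu_n$ and then applies $U$. Therefore
$$
z_{t+1}=\|f(x-t\mu_m+M-\mu_m)\psi_t\|_2\le z_t+\frac4{N\delta}\|(M-\mu_m)\psi_t\|_2 .
$$
For $t<N$, the last norm is $O(\sqrt{\tau_N})$ by Lemma 2. Also $z_0^2\lesssim e^{-cN^2}$, so $z_N^2\lesssim e^{-cN^2}+\tau_N$. Guessing the $m$ for which $N\mu_m$ is nearest to the outcome gives $\mathcal E^{\rm rc}_N\lesssim e^{-cN^2}+\tau_N$.

### 4. Repeated contacts: Lower bound

Let $G=U^\dagger K^{\rm rc}_N$. It has the same column norms as $K_N^{\rm rc}$. We define the local weights of upward and downward transitions out of $|m\rangle$ by
$$
\alpha_m(x)=\sum_{n>m}\int_{x+\mu_m}^{x+\mu_n}|G_{nm}|^2,\qquad
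\beta_m(x)=\sum_{n<m}\int_{x+\mu_n}^{x+\mu_m}|G_{nm}|^2 .
$$

**Lemma 3** (Local balance). For every $U$, $N\ge1$ and $x$, we have $\sum_m\alpha_m(x)=\sum_m\beta_m(x)$.

*Proof.* The Fourier transform of $G$ is $\tilde\varphi\,U^\dagger W^N$, and
$$
e^{ipM}(U^\dagger W^N)=W^{N-1},\qquad(U^\dagger W^N)e^{ipM}=U^\dagger W^{N-1}U .
$$
Thus the matrices with entries $G_{nm}(x+\mu_n)$ and $G_{nm}(x+\mu_m)$ are $K^{\rm rc}_{N-1}(x)$ and $U^\dagger K^{\rm rc}_{N-1}(x)U$. Their norms agree, so
$$
\sum_{n,m}\big(|G_{nm}(x+\mu_n)|^2-|G_{nm}(x+\mu_m)|^2\big)=0 .
$$
The left side is the derivative of $\sum_m(\alpha_m-\beta_m)$, and this function vanishes at infinity. $\square$

The next lemma converts overlap on an interval into pointwise overlap. It is a compactness version of the idea behind the Logvinenko–Sereda inequality [17].

**Lemma 4.** Let $I\subset\mathbb R$ be a compact interval of positive length inside a bounded open rectangle $\tilde I\subset\mathbb C$. For every $\eta>0$ there is $C_\eta$ such that all holomorphic $f,g:\tilde I\to\mathbb C^d$ satisfy
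$$
\min\Big(\int_I\|f\|^2,\int_I\|g\|^2\Big)\le C_\eta\int_I\min(\|f\|^2,\|g\|^2)+\eta\iint_{\tilde I}(\|f\|^2+\|g\|^2).
$$

*Proof.* Otherwise there are pairs $f_k,g_k$ that violate the inequality with $C_\eta=k$, normalized so that the area integral is $1$. By Montel's theorem, a subsequence converges uniformly on $I$ to holomorphic $f,g$. Neither limit is zero, since both integrals on the left exceed $\eta$. Yet $\min(\|f\|,\|g\|)=0$ on $I$, which contradicts the identity theorem. $\square$

Now let $N\ge2$. Let $G^{\rm off}_m$ be the $m$th column of $G^{\rm off}$, and put
$$
o_m(x)=\int_{x+\mu_1}^{x+\mu_d}\|G^{\rm off}_m\|^2,\qquad\Gamma=\sum_{m\ne l}\int\min(o_m,o_l)\,dx .
$$
Both $\alpha_m$ and $\beta_m$ are at most $o_m$. Lemma 3 gives $\alpha_m\le\beta_m+\sum_{l\ne m}o_l$. Together with $\alpha_m\le o_m$, this yields
$$
\alpha_m\le\beta_m+\sum_{l\ne m}\min(o_m,o_l).\tag{A4}
$$

The matrix $T_{nm}=\int|G_{nm}|^2=\int\tilde\varphi^2|(W^{N-1})_{nm}|^2$ is doubly stochastic. Integrating Eq. (A4) gives
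$$
\sum_{n>m}T_{nm}\lesssim\Gamma+\sum_{n<m}T_{nm}.
$$
Put $t_m=1-T_{mm}$. Since $T_{nm}\le t_n$ for $n\ne m$, we obtain $t_m\lesssim\Gamma+\sum_{n<m}t_n$. Induction on $m$ and Lemma 2 now give
$$
\tau_{N-1}\lesssim\sum_mt_m\lesssim\Gamma .
$$

The function $G$ is entire. We apply Lemma 4 to pairs of columns of $G^{\rm off}$ on $[x+\mu_1,x+\mu_d]$, using translates of a fixed rectangle in the strip $|\mathrm{Im}\,z|<1$. Integrating over $x$, and using $\|G^{\rm off}_m\|^2\le w_m$ with Eq. (A1), we find
$$
\Gamma\lesssim C_\eta\,\mathcal E_N^{\rm rc}+\eta\int_{-1}^1dy\int dx\,\|G^{\rm off}(x+iy)\|^2\lesssim C_\eta\,\mathcal E_N^{\rm rc}+\eta\,\tau_{N-1}.
$$
The last step is Plancherel's theorem and the upper bound of Lemma 2.

For a small constant $\eta$, the last two displays give $\mathcal E^{\rm rc}_N\gtrsim\tau_{N-1}\ge\tau_N/2$. For $N=1$, the error is a positive constant independent of $U$.

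### 5. Repeated measurements: Upper bound

Let
$$
Q_{mn}=\int\varphi(x-\mu_m)\varphi(x-\mu_n)\,dx=e^{-(\mu_m-\mu_n)^2/8\Omega^2},
$$
and let $q=\max_{m\ne n}Q_{mn}<1$. The matrices $X_t=\int K^{\rm rm}_t(K_t^{{\rm rm},0})^\dagger$ satisfy
$$
X_0=\mathbb 1,\qquad X_{t+1}=U(Q\circ X_t)U_0^\dagger,
$$
where $\circ$ is the entrywise product. Hence $\|X_t\|\le\sqrt d$ and $\|X^{\rm off}_{t+1}\|\le q\|X_t^{\rm off}\|+O(\epsilon)$. It follows that $\|X_t^{\rm off}\|\lesssim\epsilon$ for all $t$. Consequently,
$$
(X_{t+1})_{mm}=|U_{mm}|(X_t)_{mm}+O(\epsilon^2)=(X_t)_{mm}+O(\epsilon^2).
$$
Therefore $\|K^{\rm rm}_N-K_N^{{\rm rm},0}\|_2^2=2d-2\,\mathrm{Re}\,\mathrm{tr}X_N\lesssim N\epsilon^2$. Equations (A1) and (A2) give $\mathcal E^{\rm rm}_N\lesssim e^{-cN}+N\epsilon^2$.

We use this bound up to $N=\lceil(2/c)\ln(1/\epsilon)\rceil$. Beyond that point the error cannot increase, because later outcomes may be ignored. This proves the upper bound in Eq. (2).

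### 6. Repeated measurements: Lower bound

Write $K=K_N^{\rm rm}$ and $\Pi=K^\dagger K$. Positivity gives $|\Pi_{ba}|^2\le\min(w_a,w_b)(w_a+w_b)$. By the Cauchy–Schwarz inequality and Eq. (A1), a test function $f(x_1,\dots,x_N)$ gives
$$
\mathcal E^{\rm rm}_{N'}\ge\frac{\big|\int\bar f\,\Pi_{ba}\big|^2}{\int|f|^2(w_a+w_b)}\tag{A5}
$$
for $N'=N$. Appending outcomes changes neither integral, since $\int k_x^2\,dx=\mathbb 1$. Thus Eq. (A5) holds for $N'\ge N$, and by monotonicity for all $N'$.

We expand $K$ over paths $\gamma=(\gamma_1,\dots,\gamma_{N+1})$:
$$
K=\sum_\gamma\Big(\prod_{s=1}^NU_{\gamma_{s+1}\gamma_s}\Big)\Phi_\gamma\,|\gamma_{N+1}\rangle\langle\gamma_1|,\qquad\Phi_\gamma=\prod_{s=1}^N\varphi(x_s-\mu_{\gamma_s}).
$$
For $0\le t\le N$, let $\Psi_t$ be the function $\Phi_\gamma$ with $\gamma_s=a$ for $s\le t$ and $\gamma_s=b$ for $s>t$. Then $\langle\Psi_s,\Psi_t\rangle=Q_{ab}^{|t-s|}$.

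Take $N=(L+1)\ell$, with integers $L$ and $\ell$ chosen below. Put $\zeta=u_a\bar u_b$ and
$$
Y=\sum_{t=1}^\ell\zeta^t\Psi_t,\qquad f=\chi\,Y/\Psi_0 .
$$
Here $\chi$ is the indicator that the mean of the last $L\ell$ outcomes lies within $\delta/2$ of $\mu_b$.

The ratio $Y/\Psi_0$ involves only the first $\ell$ outcomes. Each of its $\ell$ terms is a product of at most $\ell$ factors $\varphi(x_s-\mu_a)/\varphi(x_s-\mu_b)$, and these factors have finite Gaussian moments. Hence $\|(Y/\Psi_0)\Phi_\gamma\|_2\le e^{C_0\ell}$ for every path, with $C_0$ independent of $L$.

By independence of the two blocks of outcomes and the Gaussian tail bound, we can fix a constant $L$ such that, for all $\ell\ge1$,
$$
\|f\Psi_N\|_2\le e^{-\ell},\qquad\|(1-\chi)Y\|_2\le e^{-\ell}.\tag{A6}
$$
We then take $\ell=\lfloor c_0\ln(1/\epsilon)\rfloor$, with the constant $c_0>0$ so small that $d^{2N}e^{C_0\ell}\le\epsilon^{-1/2}$.

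Consider first the denominator of Eq. (A5). Every nonconstant path has coefficient $O(\epsilon)$, and $\|Y\|_2^2\lesssim\ell$. Thus
$$
\|fK|a\rangle\|_2\le e^{-\ell}+O(\sqrt\epsilon),\qquad\|fK|b\rangle\|_2\le\|Y\|_2+O(\sqrt\epsilon),
$$
and the denominator is $O(\ell)$.

In the numerator, $\Pi_{ba}$ is a sum over pairs of paths that start at $a$ and $b$ and share their endpoint. Each pair has at least one jump. There are three cases.

1. Pairs with two or more jumps have coefficient $O(\epsilon^2)$. They contribute $O(\epsilon^{3/2})$ in total.
2. Pairs with one jump, made by the path from $b$, contain the factor $\Psi_N$. By Eq. (A6), they contribute $O(N\epsilon e^{-\ell})=O(\epsilon)$.
3. The pair whose only jump is from $a$ to $b$ after step $t$ gives $\big(U_{ba}\bar u_a\zeta^t+O(N\epsilon^3)\big)\Psi_0\Psi_t$.

Removing $\chi$ with Eq. (A6), we obtain
$$
\int\bar f\,\Pi_{ba}=U_{ba}\bar u_a\sum_{s=1}^\ell\sum_{t=1}^N\zeta^{t-s}Q_{ab}^{|t-s|}+O(\epsilon)
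=U_{ba}\bar u_a\,\ell\,\frac{1-Q_{ab}^2}{|1-\zeta Q_{ab}|^2}+O(\epsilon).
$$
The fraction is at least $(1-q)/(1+q)$, so the modulus is $\gtrsim\epsilon\ell$ for small $\epsilon$. Equation (A5) gives $\mathcal E_{N'}^{\rm rm}\gtrsim\epsilon^2\ell\asymp\epsilon^2\ln(1/\epsilon)$ for all $N'$.

### 7. The exponential terms

For both schemes we have shown that $\mathcal E_N\gtrsim\epsilon^2$. Replacing $U$ by $U_0$ one step at a time gives $\|K_N-K^0_N\|_2\lesssim N\epsilon$. By Eq. (A1),
$$
\mathcal E_N^0\lesssim\mathcal E_N+N^2\epsilon^2\lesssim N^2\mathcal E_N .
$$
Equation (A2), with a larger $C$, now supplies the exponential terms in the lower bounds. Together with Lemma 1, this proves Theorem 1. $\square$

## Appendix B: Proof of Theorem 2

### 1. Convergence of the series

Put $\lambda_j=e^{-i\omega_j}$. Equation (3) and the Vandermonde formula give
$$
\det\big[\mathrm{tr}\,W^{k+l}(M-v)\big]_{k,l=0}^{J-1}=\prod_j(\mathrm{tr}P_j)(\omega_j'-v)\prod_{j<k}(\lambda_j-\lambda_k)^2.\tag{B1}
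$$
As a function of $p$, the left side belongs to a fixed finite-dimensional, translation-invariant space of exponential sums. It is not identically zero unless $v$ is a flat velocity.

By compactness of the unit sphere and Hurwitz's theorem, nonzero elements of this space have a uniformly bounded number of zeros in any unit interval. Since velocities are bounded,
$$
\int_n^{n+1}|\omega_j''|\,dp=\int\#\{p\in[n,n+1]:\omega_j'(p)=v\}\,dv
$$
is bounded in $n$. The absolute values of the scalar coefficients of $A^N_v$, summed and integrated over $v$, therefore give $\sum_j\int\tilde\varphi\,|\omega_j''|^{1/2}dp<\infty$. For almost every $v$, the series thus converges absolutely to a continuous almost periodic function of $y$.

### 2. Approximation

Continuity and homogeneity imply that for every $\eta>0$ there is $C_\eta$ with
$$
|s(K)-s(K')|\le\eta\|K\|^2+C_\eta\|K-K'\|^2.\tag{B2}
$$
In each dispersive band, replace $\tilde\varphi$ by a smooth function $g_j$ supported on finitely many compact intervals where $\omega_j''\ne0$. This changes $K_N^{\rm rc}$ by a function of squared $L^2$ norm $\sum_j\mathrm{tr}P_j\,\|\tilde\varphi-g_j\|_2^2$.

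The change in $A^N_v$ has the same size in the squared norm $\int\langle\|\cdot\|^2\rangle\,dv$. Indeed, distinct terms have different frequencies or orthogonal projectors, and $dv=|\omega_j''|\,dp$.

These errors are independent of $N$ and can be made arbitrarily small. By Eq. (B2), it suffices to prove Eq. (4) and almost periodicity for the amplitudes $g_j$.

### 3. Stationary phase

The nondegenerate stationary phase formula [18] shows that the dispersive part of $K^{\rm rc}_N(x)$ is
$$
N^{-1/2}A^N_{x/N}(x)+O(N^{-3/2}),
$$
uniformly for $|x|\le(\|M\|+1)N$. Outside this range it is $O(x^{-2})$, by integration by parts. The remainders tend to zero in $L^2$.

The flat part is exactly $\sum_vB^N_v(x-Nv)$. Up to an arbitrarily small $L^2$ error, its terms are supported in windows of fixed length, which are disjoint for large $N$. The dispersive part has vanishing norm in those windows. By Eq. (B2), the integral of $s$ splits into the second term of Eq. (4) and
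$$
\int s\big(A_v^N(Nv)\big)\,dv+o(1).\tag{B3}
$$
The flat term depends continuously on finitely many phases $e^{-iN\omega_j(0)}$, so it is almost periodic.

Split the velocity range into finitely many compact intervals, on each of which the contributing momenta $p_\nu(v)$ are finitely many analytic functions. On such an interval,
$$
A_v^N(Nv+y)=\sum_\nu e^{i(N\theta_\nu(v)+p_\nu(v)y)}C_\nu(v),
$$
where $C_\nu$ is continuous and $\theta_\nu=vp_\nu-\omega_{j_\nu}(p_\nu)$. Note that $\theta_\nu'=p_\nu$.

Approximate $s(\sum_\nu z_\nu C_\nu(v))$ uniformly for $|z_\nu|=1$ by a trigonometric polynomial $\sum_{\boldsymbol n}c_{\boldsymbol n}(v)z^{\boldsymbol n}$ with continuous coefficients. Each monomial falls into one of two cases.

1. If $\boldsymbol n\cdot\boldsymbol p\equiv0$, then $\boldsymbol n\cdot\boldsymbol\theta$ is constant. The monomial contributes $e^{iN\boldsymbol n\cdot\boldsymbol\theta}\int c_{\boldsymbol n}\,dv$ to both Eq. (B3) and Eq. (4).
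2. Otherwise $\boldsymbol n\cdot\boldsymbol p$ has finitely many zeros. The contribution to Eq. (4) vanishes, and that to Eq. (B3) tends to zero by the Riemann–Lebesgue lemma.

This proves Eq. (4), and shows that $F$ is almost periodic on $\mathbb Z$.

### 4. Two-level systems

We return to the amplitude $\tilde\varphi$. After shifting and rescaling $x$ and changing the phase of $U$, we may take $M=\mathrm{diag}(-1,1)$ and $\det U=1$. For a suitable $p_0$ and $k=p-p_0$, we have $\cos\omega_j=|U_{11}|\cos k$. Therefore
$$
(\omega_j')^2=\frac{|U_{11}|^2\sin^2k}{1-|U_{11}|^2\cos^2k},
$$
which is strictly increasing in $\sin^2k$. There are no flat bands. The momenta with velocity $v$, for $0<|v|<|U_{11}|$, form two progressions $p_0\pm k(v)+\pi\mathbb Z$, with $k(v)$ strictly monotone in $|v|$.

Since $W(p+\pi)=-W(p)$, the projector and $\omega''$ are constant along each progression, while the eigenvalue alternates in sign. Hence
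$$
A^N_v(y-N)=e^{ip_0y}\sum_\pm z_\pm e^{\pm ik(v)y}Z_\pm(y),
$$
where $|z_\pm|=1$ and the $Z_\pm$ are continuous, $2$-periodic, and independent of $N$.

For almost every $v$, the number $k(v)/\pi$ is irrational. The pair $(2k(v)y,\pi y)$ then equidistributes on the torus, so $\langle s(A^N_v)\rangle$ does not depend on $z_\pm$. Thus $F$ is constant. $\square$

## Appendix C: Proof of Theorem 3

### 1. Reduction to rank

For a density matrix $\sigma$, let $g(\sigma)=\int h(\mathrm{tr}[V\rho V^\dagger\sigma])\,dV$, with $h(t)=-t\ln t$. This function is unitarily invariant. It is strictly concave, because the conjugates of $\rho\ne\mathbb 1/d$ span the Hermitian matrices. Its minimum $g_*=S_*/d$ is therefore attained exactly at pure states. Since $\int\|K\|^2=d$,
$$
\bar S-S_*=\int s_0(K),\qquad s_0(K)=\|K\|^2\big[g(K^\dagger K/\|K\|^2)-g_*\big].
$$
The function $s_0$ is nonnegative, satisfies the assumptions of Theorem 2, and vanishes exactly on matrices of rank at most one. By compactness, for every $\eta>0$ there is $C_\eta$ with
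$$
s_0(K)\le\eta\|K\|^2+C_\eta\sum_{m<n}\big\|K|m\rangle\wedge K|n\rangle\big\|.\tag{C1}
$$

### 2. Fresh pointers and the commuting case

We use the exterior product method of Ref. [8]. For orthonormal vectors $u,u'$,
$$
\int\|k_xu\wedge k_xu'\|\,dx\le\frac12\int\big(\|k_xu\|^2+\|k_xu'\|^2\big)dx=1 .
$$
Equality would require every $k_x^2$ to compress to a scalar on the plane spanned by $u,u'$. The shifted Gaussians are linearly independent, so every $|m\rangle\langle m|$ would also compress to a scalar. Having rank at most one, these compressions would all vanish, although they sum to the identity.

By compactness, the integral is therefore at most some $\lambda<1$. Iterating gives $\int\|K^{\rm rm}_N|m\rangle\wedge K_N^{\rm rm}|n\rangle\|\le\lambda^N$, and Eq. (C1) yields $\bar S^{\rm rm}_N\to S_*$.

If $[U,M]=0$, the corresponding integral for repeated contacts is $Q_{mn}^{N^2}$. Hence $\bar S^{\rm rc}_N\to S_*$ in that case.

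### 3. The non-commuting case

Apply Theorem 2 to $s_0$, so that $F\ge0$. If $F(0)>0$, almost periodicity gives $F(N)>F(0)/2$ on a set of integers with bounded gaps. The mean of $F$ is then positive, which is Eq. (5). It therefore suffices to show that $F(0)=0$ implies $[U,M]=0$.

Suppose that $F(0)=0$. A nonnegative continuous almost periodic function with zero mean vanishes identically. Hence $A_v^0(0)$ has rank at most one for almost every $v$. By continuity, the same holds for $B^0_v(0)$ at every flat velocity.

Each of these matrices is a sum or integral of projectors whose coefficients have positive real part. Any vector in its kernel is therefore annihilated by all of those projectors. This has two consequences:

- (a) In a flat band, $P_j(p)$ is a constant projector of rank one.
- (b) For almost every $v$, all dispersive projectors $P_j(p)$ with $\omega_j'(p)=v$ coincide and have rank one.

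Suppose that some $\omega_j'$ is not monotone. Being analytic, it has a strict local extremum. For an interval of values $v$, there are then two solutions of $\omega_j'(p)=v$ with $0<p_2-p_1<2\pi/(\mu_d-\mu_1)$.

By (b), for almost every such $v$ we have $P_j(p_1)=P_j(p_2)=|u\rangle\langle u|$. The vector $u$ is an eigenvector of $W(p_1)^\dagger W(p_2)=e^{-i(p_2-p_1)M}$, which has simple spectrum. So $u$ is an eigenvector of $M$, and Eq. (3) makes $v$ an eigenvalue of $M$. This cannot hold on a set of positive measure.

Every $\omega_j'$ is thus monotone and bounded, and has a limit $v_j$ at $+\infty$. By recurrence on the torus, choose $t_n\to\infty$ with $e^{-it_nM}\to\mathbb 1$. Then $W(p+t_n)\to W(p)$.

Where the $\lambda_j(p)$ are distinct, $\prod_j(\omega_j'(p)-v)$ is the determinant (B1) divided by $\det[\mathrm{tr}\,W^{k+l}]$. It therefore depends continuously on the matrix $W(p)$. Passing to the limit gives
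$$
\prod_j(\omega_j'(p)-v)=\prod_j(v_j-v)\qquad\text{for all }v .
$$
Outside a discrete set of momenta, each $\omega_j'$ thus takes finitely many values. By continuity, every band is flat.

By (a), all $P_j$ are constant, so the matrices $W(p)$ commute with each other. In particular, $W(0)=U$ commutes with $W'(0)=-iUM$, which gives $[U,M]=0$.

Finally, for $d=2$ and $0<|U_{11}|<1$, the sequence $F$ is constant by Theorem 2, so no time average is needed. $\square$
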